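# Lazy Soft Switching: Many Convex Constraints at Additive Communication Cost in Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching gradient methods for federated learning (FL) choose their direction from constraint values averaged over $n$ clients. With $m$ constraints, every client must then report $m$ numbers in every round. We show that this product of constraints and rounds can be replaced by a sum. We assume convex $G$-Lipschitz local functions, a known bound $D$ on the distance to a solution, full participation, shared randomness, and an uncompressed downlink. Let $\kappa=DG/\epsilon$. Our method, LAZYSGM, finds an $\epsilon$-solution with high probability in $\tilde{\mathcal O}(\kappa)$ rounds. Over the *entire run*, each client uploads $\tilde{\mathcal O}(m+\kappa^2)$ scalars and $\tilde{\mathcal O}(\kappa+q_u\kappa^2/n)$ vectors under unbiased compression with factor $q_u$. No smoothness, Slater condition, or client similarity is needed. The dependence on $m$ is optimal up to logarithms, since every protocol needs $\Omega(m)$ bits. In contrast, reproducing the switching decisions of FEDSGM can require $\Omega(m\kappa^2)$ bits. The main tool is an accelerated gradient method whose trajectory has small Bregman variation at all dyadic time scales at once.

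## 1. Introduction

This paper concerns the communication needed to solve

$$
w^*\in\arg\min_{w\in\mathbb R^d}\Big\{f(w):=\frac1n\sum_{j=1}^n f_j(w)\quad\text{s.t.}\quad g_k(w):=\frac1n\sum_{j=1}^n g_{jk}(w)\le0,\quad k=1,\dots,m\Big\},\tag{1}
$$

where only client $j$ can evaluate $f_j,g_{j1},\dots,g_{jm}$. For $m=1$, Upadhyay, Moon and Hashemi [19] proposed FEDSGM, which combines local steps and compression with hard or soft switching between objective and constraint gradients. Its switching signal costs one scalar per client and round.

Fairness and safety requirements, however, often come in large families, with one constraint for each subpopulation or operating scenario. Three difficulties then appear.

**(i) Many constraints do not reduce to one.** In a centralized problem one can replace the constraints by their maximum. In (1), the maximum of client averages is not itself a client average, so the formulation in [19] no longer applies.

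**(ii) The switching signal becomes a bottleneck.** No client can tell on its own which constraint is violated. Checking a single point can cost $\Omega(m)$ bits, and gradient compression does not reduce this cost.

**(iii) Old values become unreliable.** A method could save communication by reusing earlier constraint values. This requires a trajectory along which most values change slowly relative to their slack. The usual analyses of switching and momentum methods give no such guarantee.

We ask whether a protocol can solve (1) while paying for its constraints only about as much as it would pay to check them once.

**Limitations of existing approaches.** Let $\kappa=DG/\epsilon$, where $G$ is the Lipschitz constant and $D$ bounds the distance to a solution. The switching methods of [19, 20] and their stochastic extension [21] treat one constraint. The method of [10] treats constraints held by individual parties, rather than sums across clients. Local steps reduce the number of rounds for unconstrained nonsmooth FL to order $1/\epsilon$ [15, 18]. They can be combined with softmax smoothing [14], but evaluating the softmax uses all $m$ values in each round.

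Ball acceleration reduces the number of passes over $m$ nonsmooth functions to $\tilde{\mathcal O}(\kappa^{2/3})$ [2, 5]. In high dimension, $\Omega(m\kappa^{2/3})$ queries are necessary for methods that access one function at a time [5].

The table gives the cost per client without compression, omitting logarithms. Its first three rows are direct adaptations of the cited methods to (1).

| Method | Rounds | Vectors | Scalars |
|---|---|---|---|
| FEDSGM [19], switching on $\max_k g_k$ | $\kappa^2$ | $\kappa^2$ | $m\kappa^2$ |
| Smoothing with local steps [14, 15, 18] | $\kappa$ | $\kappa$ | $m\kappa$ |
| Ball acceleration at the server [2, 5] | $\kappa^2$ | $\kappa^2$ | $m\kappa^{2/3}+\kappa^2$ |
| **LAZYSGM** | $\kappa$ | $\kappa$ | $\min\{m+\kappa^2,\ m\kappa\}$ |

**Contributions.**

- For convex Lipschitz problems with full participation, we give a primal-only soft switching method in which the coefficient of $m$ in the total communication is polylogarithmic (Theorem 1). It also has the accelerated round count and supports unbiased uplink compression.
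- We give an accelerated method for smooth convex minimization that controls the Bregman divergence between iterates at every dyadic lag (Theorem 2). This property makes lazy tracking of the constraints inexpensive.
- We prove that $\Omega(m)$ bits are necessary. We also prove that no encoding can make the switching decisions of FEDSGM cheap in the worst case, so the trajectory itself has to change (Theorem 3).

Several ingredients are known. Maintaining slacks with sketches comes from interior point methods [4] and from the first-order method of [6], the closest work in technique. Those sketches track linear functions or linearizations. We also use CountSketch [7], inexact Moreau smoothing [3, 18], and acceleration by optimistic averaging [8, 11, 16]. Deriving a method from multipliers on pairwise convexity inequalities is an idea of [9]. To our knowledge, the dyadic averaging rule, its variation bound, and the resulting communication guarantee are new.

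## 2. Problem Setup and Preliminaries

**Notation.** We use $[M]=\{1,\dots,M\}$ and $[a]_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\Pi$ is the projection onto a convex set $\mathcal W$. For differentiable convex $F$, let

$$\mathcal B_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle .$$

The symbol $\mathcal O$ hides absolute constants. The symbol $\tilde{\mathcal O}$ also hides powers of $\log(m\kappa/\delta)$, where $\delta$ is the failure probability.

A point $\bar w$ is an $\epsilon$-*solution* if $f(\bar w)\le f(w^*)+\epsilon$ and $\max_k g_k(\bar w)\le\epsilon$.

**Assumption 1.** *All $f_j$ and $g_{jk}$ are convex and $G$-Lipschitz on $\mathbb R^d$, and their owner can compute exact values and subgradients. Problem (1) has a solution with $\|w^*-w_0\|\le D$. The quantities $w_0,D,G$ are known.*

**Assumption 2 (Unbiased compression).** *The uplink compressors satisfy $\mathbb E\,\mathcal C_j(x)=x$ and $\mathbb E\|\mathcal C_j(x)-x\|^2\le q_u\|x\|^2$ for a known $q_u\ge0$. Each call uses fresh independent randomness.*

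A *round* is one uncompressed broadcast followed by one upload from every client. Exchanges that carry only scalars also count as rounds. All parties share random bits.

A *scalar* is a message of $\mathcal O(\log(m\kappa(1+B_0)))$ bits, where $B_0=\max_{j,k}|g_{jk}(w_0)|/(DG)$. Thus our scalar counts do not rely on packing information into real numbers.

## 3. LAZYSGM: Lazy Soft Switching

Rescale so that $D=G=1$ and $w_0=0$, and subtract constants so that $f_j(0)=0$. Then $\epsilon=1/\kappa$. Let $\mathcal W$ be the unit ball and put $M=m+1$. For a guess $\ell\in[-1,1]$ of the optimal value, define

$$h_{jk}=g_{jk}\ \ (k\le m),\qquad h_{jM}=f_j-\ell,\qquad h_k=\frac1n\sum_jh_{jk},\qquad h_{\max}=\max_{k\in[M]}h_k .$$

LAZYSGM bisects on $\ell$. For each guess it runs a sequence of *stages*, each of which tries to halve an upper bound $\theta$ on $h_{\max}$.

At an iterate $x_t$, clients use local subgradient steps to approximate the Moreau envelopes of their functions at a scale $\gamma$ slightly below $\theta$. Let $v^t\in\mathbb R^M$ contain the averaged envelope values, in units of $\gamma$. The switching weights are the coordinates of $\nabla\Phi(v^t)$, where

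$$
\begin{gathered}
\Phi(v)=N(v)+\frac1M\sum_{k=1}^M\phi(v_k),\qquad N(v)=\Big(\sum_{k=1}^M\psi(v_k)^p\Big)^{1/p},\\
\psi(a)=a+\sqrt{1+a^2},\qquad \phi(a)=2[a]_+-\ln(1+|a|),\qquad p=\lceil\log_2(2M\kappa)\rceil .
\end{gathered}\tag{2}
$$

The term $N$ is a smooth substitute for the maximum. The term $\phi$ acts as a logarithmic barrier on satisfied constraints.

The server does not collect all of $v^t$. It keeps a coarse table of these values, refreshes the entries that have moved substantially, and uses the table to sample a few constraints. Each client then uploads a compressed combination of its sampled subgradients. The average is a direction $\hat\nu_t$.

For $t\ge1$, let

$$I_t=\{t-2^i:\ i\ge0,\ 2^i\text{ divides }t\}.$$

For example, $I_{12}=\{11,10,8\}$. Starting from $y_0=x_0$, the server computes

$$
z_t=\Pi(y_{t-1}-\eta\hat\nu_{t-1}),\qquad
x_t=\frac{z_t+\lambda\sum_{i\in I_t}x_i}{1+\lambda|I_t|},\qquad
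y_t=\Pi(y_{t-1}-\eta\hat\nu_t).\tag{3}
$$

The only projection is onto the ball $\mathcal W$. Algorithm 1 in Appendix A gives a full stage.

**Motivation for the barrier and the dyadic averages.** The soft rule of [19, 20] already contains a barrier. When the slack $s=\epsilon-g$ lies in $(0,1/\beta]$, that rule moves against

$$\beta s\,\nabla f+(1-\beta s)\nabla g=\beta s\,\nabla\big(f-g-\beta^{-1}\ln(\epsilon-g)\big).$$

The Bregman divergence of a logarithmic barrier measures changes in a constraint *relative to its slack*. These are the changes that a lazy table must detect. A sketch can find them at a cost proportional to $M$ times the divergence of the averaged barrier.

Comparing consecutive iterates is not enough, because many undetected small changes can accumulate. We instead compare iterate $t$ with iterate $\min I_t$. Every iterate is then only logarithmically many comparisons away from $x_0$. The averages in (3) put the divergences for all these comparisons into the convergence inequality.

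**Theorem 1 (Additive communication).** *Let Assumptions 1 and 2 hold, with $m\ge1$, $\kappa=DG/\epsilon\ge2$ and $\delta\in(0,1/2)$. In the model of Section 2, LAZYSGM returns an $\epsilon$-solution of (1) with probability at least $1-\delta$. In every execution:*

1. *There are $\tilde{\mathcal O}(\kappa)$ rounds.*
2. *Each client uploads $\tilde{\mathcal O}(\min\{m+\kappa^2,\ m\kappa\})$ scalars in total.*
3. *Each client uploads $\tilde{\mathcal O}(\kappa+q_u\kappa^2/n)$ compressed vectors in total.*
4. *Each local function receives $\tilde{\mathcal O}(\kappa^2)$ value and subgradient queries.*
5. *Any returned point satisfies $\max_kg_k(\bar w)\le\epsilon$.*

**Theorem 2 (Acceleration with small variation at all dyadic scales).** *Let $\Psi:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient. Let $\mathcal W$ be compact and convex with diameter $D_{\mathcal W}$, and let $x_0\in\mathcal W$ satisfy $\Psi(x_0)-\min_{\mathcal W}\Psi\le\Delta$. Choose an integer $H\ge1$ such that $T=2^{H-1}$ satisfies $T^2\ge64HLD_{\mathcal W}^2/\Delta$. Run (3) with $\hat\nu_t=\nabla\Psi(x_t)$, $\lambda=T/(4H)$ and $\eta=\lambda/(8L)$. Then $\bar x=\frac1T\sum_{t=1}^Tx_t$ satisfies*

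$$
\Psi(\bar x)-\min_{\mathcal W}\Psi\le\frac\Delta2,
\qquad\text{and}\qquad
\sum_{i=0}^{H-1}\ \sum_{s=1}^{T/2^i}\mathcal B_\Psi\big(x_{(s-1)2^i},x_{s2^i}\big)\le4H\Delta .
$$

**Theorem 3 (Lower bounds).** *Consider randomized protocols with error probability at most $1/3$, and count all uploaded bits.*

*(a) Let $n\ge2$ and $\kappa>4$. Every protocol that finds an $\epsilon$-solution under Assumption 1 makes some client upload $\Omega(m)$ bits in the worst case, even for $d=1$.*

*(b) Consider $T\ge22$ rounds of hard or soft FEDSGM, switching on $\max_kg_k$, with one local step and no compression. Take $D=G=1$ and the parameters $\epsilon=2/\sqrt T$, $\eta=1/(2\sqrt T)$ of [19]. For $n=2$ and $d=T+1$, deciding whether this run ever gives positive weight to a constraint requires $\Omega(mT)=\Omega(m\kappa^2)$ bits in the worst case.*

Appendix A contains the proofs. We note the following consequences.

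- **Total uplink in bits.** With unbiased rounding as the only compression, each client sends $\tilde{\mathcal O}(m+\kappa^2+d\kappa)$ bits, where the logarithms now also involve $d$ and $1+B_0$. For $d\ge\kappa$ this is $\tilde{\mathcal O}(m+d\kappa)$. When $m$ dominates, it matches Theorem 3(a) up to logarithms.
- **Rounds.** For span-based methods in high dimension, $\Omega(\kappa)$ rounds are needed even without constraints [1]. Theorem 1 attains this order for every $m$, up to logarithms.
- **Compression.** The term $q_u\kappa^2/n$ is the compression term of [19], while the uncompressed term falls from $\kappa^2$ to $\kappa$. If each round may carry only one compressed vector, item 3 also bounds the rounds.
- **The $m\kappa^{2/3}$ oracle bound.** Theorem 1 is consistent with [5]. Clients evaluate their own constraints many times, and one uploaded scalar can be a signed sum of many values. The oracle bound therefore does not carry over to communication.

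## 4. An Example: NP Classification with Subgroup Constraints

The Neyman–Pearson task in [19] minimizes the class-0 loss subject to a bound on the class-1 loss. Suppose the bound $\tau$ must instead hold on each of $m$ overlapping subgroups $\mathcal G_k$, in the spirit of [13]. With $\mathcal D_j^{(1)}$ denoting the class-1 data of client $j$, take

$$
g_{jk}(w)=\frac1{|\mathcal D_j^{(1)}|}\sum_{x\in\mathcal D_j^{(1)}}\mathbb 1_{\{x\in\mathcal G_k\}}\Big(\ln\big(1+e^{-w^\top x}\big)-\tau\Big).
$$

These functions are convex and $G$-Lipschitz when $\|x\|\le G$. A violation of $g_k$ is the excess loss of the subgroup, weighted by its mass.

Subgroups defined by triples of $d$ binary features give $m=\Theta(d^3)$. Reporting all constraint values in FEDSGM then costs $\Theta(d^3\kappa^2)$ scalars per client. If a solution lies within distance $D$, LAZYSGM needs $\tilde{\mathcal O}(d^3+\kappa^2)$. This comparison is asymptotic, and we report no experiments.

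## 5. Conclusion

In convex Lipschitz FL with full participation, enforcing $m$ aggregated constraints contributes only $\tilde{\mathcal O}(m)$ scalars per client, beyond terms that depend on $m$ only logarithmically. The saving comes from a quantitative stability property of soft switching: under dyadic averaging, few constraint values move substantially relative to their slack, even at the accelerated rate.

Our logarithmic factors are large and have not been optimized. Local computation remains proportional to $m$. We do not know whether the additive $\kappa^2$ term is necessary, and we have not treated partial participation or noisy function values.

## Appendix A. Algorithm and Proofs

We keep the normalization of Section 3. Note that $p\ge3$ and $M^{1/p}\le2$.

A stage receives $\ell$, a number $\theta\in(\epsilon/2,1]$, and a point $x_0\in\mathcal W$ with $h_{\max}(x_0)\le\theta$. The absolute constants $C_1,C_2\ge1$ are fixed in Lemma 10. Set $\gamma=\theta/(C_1p)$, let $T$ be the smallest power of two with $T\ge p/\gamma$, and put

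$$
\begin{gathered}
H=1+\log_2T,\qquad E=T,\qquad \lambda=\frac{T}{100H},\qquad L=\frac{6p}{\gamma^2},\qquad \eta=\frac{\lambda}{8L},\\
\alpha=\frac1{3pH},\qquad R=\max\{1,\lceil q_uT/n\rceil\},\qquad K=\lceil18\ln(4MpT)\rceil .
\end{gathered}
$$

Dropping the client index $j$ always means averaging over clients.

---

**Algorithm 1: one stage of LAZYSGM**

Set $y_0=x_0$. For $t=0,1,\dots,T$:

1. **Iterate.** If $t\ge1$, the server computes $z_t$ and $x_t$ by (3). It broadcasts $x_t$.

2. **Local steps.** For each $k$, client $j$ runs the $E$ steps of Lemma 4 on $h_{jk}$ at $x_t$, obtaining $(c,\xi)$. It stores $v_{jk}^t=\lfloor Tc/\gamma\rfloor/T$ and $s_{jk}^t=\xi/\gamma$.

3. **Table.** If $t=0$, all $v_{jk}^0$ are uploaded and $\hat v^0=v^0$ is broadcast. Otherwise let $\pi(t)=\min I_t$ and
$$r_{jk}^t=\frac{v_{jk}^t-v_{jk}^{\pi(t)}}{\alpha\,(1+|\hat v_k^{\pi(t)}|)},\qquad U_t=\{k:|r_k^t|\ge3\}.$$
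The server finds $U_t$ by Lemma 8 and broadcasts $(k,v_k^t)$ for $k\in U_t$. All parties set $\hat v_k^t=v_k^t$ on $U_t$, and $\hat v_k^t=\hat v_k^{\pi(t)}$ elsewhere.

4. **Weights.** Let $\hat\omega$ be the distribution with $\hat\omega_k\propto\psi(\hat v_k^t)^p$, and let $Q_k=(\hat\omega_k+1/M)/2$. Independently draw $k_1,\dots,k_T\sim Q$ and $k'_1,\dots,k'_T\sim\hat\omega$. Clients upload $v_{jk}^t$ once for each distinct index drawn. The server computes
$$\hat Z=\frac1T\sum_{i=1}^T\frac{\psi(v^t_{k'_i})^p}{\hat\omega_{k'_i}},\qquad
\hat\sigma_k=\frac{|\{i:k_i=k\}|}{TQ_k}\Big(\hat Z^{\frac1p-1}\psi(v_k^t)^{p-1}\psi'(v_k^t)+\frac{\phi'(v_k^t)}M\Big),$$
and broadcasts the nonzero weights.

5. **Direction.** Client $j$ uploads $R$ independent compressions of $\sum_k\hat\sigma_ks_{jk}^t$. The server lets $\hat\nu_t$ be the mean of the $nR$ messages. If $t\ge1$, it computes $y_t$ by (3).

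**Verification.** Let $\bar x=\frac1T\sum_{t=1}^Tx_t$. Clients upload every $h_{jk}(\bar x)$, rounded up to a multiple of $\theta/4$. The stage *accepts* $\bar x$ if all $M$ averages are at most $\theta/2$.

**Budget.** The stage rejects immediately if a client's scalar count would exceed $C_2(Mp^7+p^4\kappa^2)$.

---

### A.1. Lemmas

For convex 1-Lipschitz $h$, let $h^\gamma(x)=\min_y\{h(y)+\|y-x\|^2/(2\gamma)\}$. We use the standard facts that $h^\gamma$ is convex and 1-Lipschitz, has $(1/\gamma)$-Lipschitz gradient, and satisfies $h-\gamma/2\le h^\gamma\le h$.

The first lemma is the usual dual conditional gradient estimate [3].

**Lemma 4 (Local steps).** *With $E$ value and subgradient queries to $h$, one can compute $c\in\mathbb R$ and $\xi\in\mathbb R^d$ such that*

$$\|\xi\|\le1,\qquad c+\langle\xi,w-x\rangle\le h^\gamma(w)\ \ \text{for all }w,\qquad c\ge h^\gamma(x)-\frac{8\gamma}{E+1}.$$

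**Proof.** Start with $\Lambda_0\equiv0$ and $\xi_0=0$. For $\tau=1,\dots,E$, set $u_\tau=x-\gamma\xi_{\tau-1}$, choose $s_\tau\in\partial h(u_\tau)$, and let

$$\Lambda_\tau=(1-\rho_\tau)\Lambda_{\tau-1}+\rho_\tau\big(h(u_\tau)+\langle s_\tau,\cdot-u_\tau\rangle\big),\qquad \rho_\tau=\frac2{\tau+1}.$$

Let $\xi_\tau$ be the slope of $\Lambda_\tau$, and put $c_\tau=\Lambda_\tau(x)-\frac\gamma2\|\xi_\tau\|^2$. Output $(c_E,\xi_E)$.

Since $\rho_1=1$, we have $\Lambda_\tau\le h$ and $\|\xi_\tau\|\le1$ for $\tau\ge1$. The envelope of $\Lambda_\tau$ is $c_\tau+\langle\xi_\tau,\cdot-x\rangle$, so this affine function lies below $h^\gamma$.

Expanding the square gives

$$c_\tau=(1-\rho_\tau)c_{\tau-1}+\rho_\tau\Big(h(u_\tau)+\frac{\|u_\tau-x\|^2}{2\gamma}\Big)-\frac{\gamma\rho_\tau^2}2\|s_\tau-\xi_{\tau-1}\|^2 .$$

Hence $e_\tau=h^\gamma(x)-c_\tau$ satisfies $e_\tau\le(1-\rho_\tau)e_{\tau-1}+2\gamma\rho_\tau^2$. It follows that $\tau(\tau+1)e_\tau\le(\tau-1)\tau e_{\tau-1}+8\gamma$. Summing over $\tau$ proves the last claim. ∎

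Define $V_k=\frac1{n\gamma}\sum_jh_{jk}^\gamma$. Each $V_k$ is convex and $(1/\gamma)$-Lipschitz, with $(1/\gamma^2)$-Lipschitz gradient. Lemma 4 and the rounding in Step 2 give $\|s_{jk}^t\|\le1/\gamma$ and

$$
\frac{h_k}\gamma-\frac12\le V_k\le\frac{h_k}\gamma,\qquad
v_k^t+\langle s_k^t,\cdot-x_t\rangle\le V_k,\qquad
0\le V_k(x_t)-v_k^t\le\frac9T .\tag{4}
$$

**Lemma 5 (The potential).** *The function $\Phi$ is convex and nondecreasing in each coordinate, with $\|\nabla\Phi\|_1\le6$ and*

$$\mathcal B_\Phi(v,v')\ge\frac1{8M}\sum_k\min\Big\{1,\frac{(v_k-v_k')^2}{(1+|v_k|)^2}\Big\}.\tag{5}$$

*The function $\Psi=\Phi\circ V$ is convex with $L$-Lipschitz gradient. Writing $\mu(w)=[\max_kV_k(w)]_+$, we have*

$$\Psi(w)-\Psi(w')\le6\mu(w)-2\mu(w')+2+H\qquad(w,w'\in\mathcal W).\tag{6}$$

**Proof.** Direct differentiation gives

$$0<\psi'=\frac{\psi}{\sqrt{1+a^2}}<2,\qquad 0<\psi''\le1,\qquad \frac{(\psi')^2}{\psi}\le2,\qquad 0<\phi'<2,\qquad \phi''=\frac1{(1+|a|)^2}.$$

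Thus $N$ and $\Phi$ are convex and nondecreasing, and $\Psi$ is convex.

*Smoothness.* Put $\omega_k=\psi(v_k)^p/N(v)^p$. Then $\partial_kN=\omega_k^{1-1/p}\psi'(v_k)$. Hölder's inequality gives $\sum_k\omega_k^{1-1/p}\le M^{1/p}\le2$, so $\|\nabla\Phi\|_1\le4+2$. Dropping the negative rank-one term of the Hessian of $N$ gives

$$\nabla^2N\preceq\operatorname{diag}\Big(\omega_k^{1-1/p}\Big[\psi''(v_k)+(p-1)\frac{\psi'(v_k)^2}{\psi(v_k)}\Big]\Big).$$

Consequently $0\le y^\top\nabla^2\Phi\,y\le(2(2p-1)+1)\|y\|_\infty^2\le4p\|y\|_\infty^2$. So $\nabla\Phi$ is $4p$-Lipschitz from $\ell_\infty$ to $\ell_1$. By the chain rule, $\nabla\Psi$ has Lipschitz constant at most $(4p+6)/\gamma^2\le L$.

*Proof of (5).* The divergence $\mathcal B_\phi(a,a')$ is the integral of $|a-s|\phi''(s)$ over the interval between $a$ and $a'$. When $|s-a|\le1+|a|$, we have $\phi''(s)\ge1/(4(1+|a|)^2)$. Integrating only over this part of the interval gives

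$$\mathcal B_\phi(a,a')\ge\tfrac18\min\{1,(a-a')^2/(1+|a|)^2\}.$$

Since $\mathcal B_N\ge0$, (5) follows.

*Proof of (6).* Let $P(w)=\frac1M\sum_k\ln(1+|V_k(w)|)$. From $2[a]_+\le\psi(a)\le2[a]_++1$ and $M^{1/p}\le2$, we get

$$2\mu(w)\le\Psi(w)+P(w)\le6\mu(w)+2 .$$

On $\mathcal W$, each $V_k$ varies by at most $2/\gamma\le T$. Hence $P$ varies by at most $\ln(1+T)\le H$. ∎

The next lemma is the central estimate. It applies to general $\Psi,\mathcal W,L,\lambda$ and $T=2^{H-1}$.

**Lemma 6 (Dyadic averaging).** *Let $\Psi$ be convex with $L$-Lipschitz gradient on $\mathbb R^d$. Let $\mathcal W$ be compact and convex with diameter $D_{\mathcal W}$, and put $\Psi^*=\min_{\mathcal W}\Psi$. Run (3) from $x_0\in\mathcal W$ with $\lambda>0$ and $\eta=\lambda/(8L)$.*

*For $0\le t\le T$, suppose $x_t$ determines an affine function $A_t\le\Psi$ on $\mathbb R^d$ with slope $\nu_t$, and*

$$\Psi(x_t)-A_t(x_t)\le\delta_0,\qquad\|\mathbb E_t\hat\nu_t-\nu_t\|\le\delta_1,\qquad\mathbb E_t\|\hat\nu_t-\nu_t\|^2\le\delta_2,$$

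*where $\mathbb E_t$ conditions on all earlier iterations. Put $\Gamma_{i,t}=\Psi(x_i)-A_t(x_i)\ge0$ and*

$$X=\frac1T\sum_{t=1}^T\big(\Psi(x_t)-\Psi^*\big)+\frac\lambda{2T}\sum_{t=1}^T\sum_{i\in I_t}\Gamma_{i,t}.$$

*Then*

$$\mathbb EX\le\frac{\lambda H}T\big(\Psi(x_0)-\Psi^*\big)+\frac{4LD_{\mathcal W}^2}{\lambda T}+(1+3\lambda)\delta_0+D_{\mathcal W}\delta_1+\frac{\lambda\delta_2}{2L}.$$

**Proof.** All iterates lie in $\mathcal W$. Let $x^*$ minimize $\Psi$ on $\mathcal W$. We bound $\sum_t\langle\nu_t,z_t-x^*\rangle$ from both sides.

*Lower bound.* By (3),

$$z_t-x^*=(x_t-x^*)+\lambda\sum_{i\in I_t}(x_t-x_i).$$

Since $A_t$ is affine with slope $\nu_t$,

$$\langle\nu_t,x_t-x^*\rangle\ge\Psi(x_t)-\Psi^*-\delta_0,\qquad
\langle\nu_t,x_t-x_i\rangle\ge\Psi(x_t)-\Psi(x_i)+\Gamma_{i,t}-\delta_0 .$$

For each of the $H$ possible lags, the pairs $(i,t)$ with $i\in I_t$ and that lag form a path from $0$ to $T$. The differences $\Psi(x_t)-\Psi(x_i)$ telescope along each path to $\Psi(x_T)-\Psi(x_0)\ge\Psi^*-\Psi(x_0)$. There are fewer than $2T$ pairs in total. Therefore

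$$
\sum_t\langle\nu_t,z_t-x^*\rangle\ge\sum_t\big(\Psi(x_t)-\Psi^*\big)+\lambda\sum_t\sum_{i\in I_t}\Gamma_{i,t}-\lambda H\big(\Psi(x_0)-\Psi^*\big)-(1+2\lambda)T\delta_0 .\tag{7}
$$

*Upper bound.* The optimality conditions of the two projections, and Young's inequality, give

$$
\begin{aligned}
2\eta\langle\hat\nu_t,y_t-x^*\rangle&\le\|y_{t-1}-x^*\|^2-\|y_t-x^*\|^2-\|y_t-y_{t-1}\|^2,\\
2\eta\langle\hat\nu_{t-1},z_t-y_t\rangle&\le\|y_t-y_{t-1}\|^2-\|z_t-y_t\|^2,\\
2\eta\langle\hat\nu_t-\hat\nu_{t-1},z_t-y_t\rangle&\le\eta^2\|\hat\nu_t-\hat\nu_{t-1}\|^2+\|z_t-y_t\|^2 .
\end{aligned}
$$

Adding these and summing over $t$ yields

$$\sum_t\langle\hat\nu_t,z_t-x^*\rangle\le\frac{D_{\mathcal W}^2}{2\eta}+\frac\eta2\sum_t\|\hat\nu_t-\hat\nu_{t-1}\|^2 .$$

The function $\Psi-A_t$ is nonnegative on $\mathbb R^d$ and has $L$-Lipschitz gradient. Hence $\|\nabla\Psi(w)-\nu_t\|^2\le2L(\Psi(w)-A_t(w))$ for every $w$. Split $\hat\nu_t-\hat\nu_{t-1}$ into four differences by inserting $\nu_t$, $\nabla\Psi(x_{t-1})$ and $\nu_{t-1}$. This gives

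$$\mathbb E\|\hat\nu_t-\hat\nu_{t-1}\|^2\le8\delta_2+8L\,\mathbb E\Gamma_{t-1,t}+8L\delta_0 .$$

The point $z_t$ is determined before $\hat\nu_t$ is drawn. Using the bias bound and $\eta=\lambda/(8L)$, we obtain

$$
\mathbb E\sum_t\langle\nu_t,z_t-x^*\rangle\le\frac{4LD_{\mathcal W}^2}\lambda+\frac\lambda2\,\mathbb E\sum_t\Gamma_{t-1,t}+T\Big(\frac{\lambda\delta_0}2+D_{\mathcal W}\delta_1+\frac{\lambda\delta_2}{2L}\Big).\tag{8}
$$

Combine (7) and (8), use $t-1\in I_t$ and $\Gamma_{i,t}\ge0$, and divide by $T$. ∎

We call a run *ideal* if every $U_t$ is found correctly and the budget is ignored. Put $S_t=\sum_k\min\{1,(r_k^t)^2\}$.

**Lemma 7 (Accuracy and movement of the table).** *In an ideal run,*

$$e^{-3}\le\frac{\psi(v_k^t)^p}{\psi(\hat v_k^t)^p}\le e^3\quad(0\le t\le T),\qquad
S_t\le\frac{16M}{\alpha^2}\,\mathcal B_\Phi\big(v^{\pi(t)},v^t\big)\quad(1\le t\le T).$$

**Proof.** The map $\pi$ removes the lowest nonzero binary digit. Let $\operatorname{dep}(t)\le H$ be the number of nonzero binary digits of $t$. We claim that

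$$|v_k^t-\hat v_k^t|\le3\alpha\operatorname{dep}(t)\,(1+|\hat v_k^t|).$$

The left side vanishes if $t=0$ or $k\in U_t$. Otherwise $\hat v_k^t=\hat v_k^{\pi(t)}$ and $|v_k^t-v_k^{\pi(t)}|<3\alpha(1+|\hat v_k^t|)$, so the claim follows by induction. In particular,

$$|v_k^t-\hat v_k^t|\le(1+|\hat v_k^t|)/p .\tag{9}$$

Every $a$ between $v_k^t$ and $\hat v_k^t$ therefore satisfies $1+|a|\ge\frac23(1+|\hat v_k^t|)$. Also $(\ln\psi)'(a)=(1+a^2)^{-1/2}\le\sqrt2/(1+|a|)$. Together with (9), these give $|\ln\psi(v_k^t)-\ln\psi(\hat v_k^t)|\le3/p$, which is the first assertion.

Applying (9) at $i=\pi(t)$ gives $1+|v_k^i|\le\frac43(1+|\hat v_k^i|)$. Hence

$$\min\{1,(r_k^t)^2\}\le\frac2{\alpha^2}\min\Big\{1,\frac{(v_k^i-v_k^t)^2}{(1+|v_k^i|)^2}\Big\}.$$

Sum over $k$ and apply (5). ∎

**Lemma 8 (Finding the entries that moved).** *Fix the vectors $r_j^t$. There is a protocol that always uses $\mathcal O(p)$ rounds and $\mathcal O(KM)$ scalars per client. With probability at least $1-1/(4T)$, it finds $U_t$ and the values $(v_k^t)_{k\in U_t}$ using only $\mathcal O(K(1+S_t))$ scalars per client. It does not need to know $S_t$.*

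**Proof.** We use CountSketch [7] with a doubling rule. For $b=1,2,4,\dots$, perform $K$ independent trials in parallel. In each trial, shared randomness gives every index an independent uniform bucket in $[b]$ and an independent uniform sign. Each client uploads the $b$ signed bucket sums of $r_j^t$, rounded to the nearest integer. Their averages differ from the bucket sums of $r^t$ by at most $1/2$.

Call a bucket *loud* if its average has absolute value at least $5/2$. Call an index a *candidate* if its bucket is loud in at least $K/3$ trials. Stop at the first $b$ with at most $b$ candidates. Clients then upload $v_{jk}^t$ and $v_{jk}^{\pi(t)}$ for each candidate, and the server keeps those with $|r_k^t|\ge3$. The procedure must stop once $b\ge M$. Thus it tries at most $p$ sizes and has the stated worst-case cost.

Suppose $|r_k^t|\ge3$. Conditional on everything except the sign of $k$, at least one of the two signs makes its exact bucket sum at least $3$ in absolute value. Its bucket is thus loud with probability at least $1/2$. By Hoeffding's inequality, $k$ fails to be a candidate with probability at most $e^{-K/18}$. This holds for every $b$.

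Suppose $|r_k^t|\le1$ and $b\ge6S_t$. For its bucket to be loud, the other indices must contribute at least $1$ in absolute value. Apply a union bound to collisions with large entries, and Chebyshev's inequality to the remaining entries. The probability of a loud bucket is at most

$$\frac{|\{i:|r_i^t|>1\}|}b+\frac1b\sum_{i:\,|r_i^t|\le1}(r_i^t)^2=\frac{S_t}b\le\frac16 .$$

So $k$ is a candidate with probability at most $e^{-K/18}$.

A union bound over indices and sizes excludes all these failures, except with probability $Mpe^{-K/18}\le1/(4T)$. In that case every member of $U_t$ is a candidate at every size. For $b\ge6S_t$, every candidate has $|r_k^t|>1$, so there are at most $S_t\le b$ candidates. The procedure therefore stops with $b\le\max\{1,12S_t\}$. Summing the geometric costs completes the proof. ∎

**Lemma 9 (Sampled and compressed direction).** *Let $\nu_t=\sum_k\partial_k\Phi(v^t)s_k^t$. In an ideal run, $\|\hat\sigma\|_1=\mathcal O(1)$ at every iteration, and*

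$$\|\mathbb E_t\hat\nu_t-\nu_t\|=\mathcal O\Big(\frac1{T\gamma}\Big),\qquad\mathbb E_t\|\hat\nu_t-\nu_t\|^2=\mathcal O\Big(\frac1{T\gamma^2}\Big).$$

*The constants do not depend on $C_1$ or $C_2$.*

**Proof.** Put $Z=\sum_k\psi(v_k^t)^p$ and $\omega_k=\psi(v_k^t)^p/Z$. Lemma 7 gives $\omega_k/\hat\omega_k\in[e^{-6},e^6]$. Thus $\hat Z/Z$ is an average of $T$ independent variables in $[e^{-6},e^6]$, each of mean one.

On this interval, $x\mapsto x^{1/p-1}$ and its first two derivatives are bounded uniformly in $p$. By Taylor's theorem, $\zeta=(\hat Z/Z)^{1/p-1}$ satisfies

$$\zeta=\mathcal O(1),\qquad|\mathbb E_t\zeta-1|=\mathcal O(1/T),\qquad\mathbb E_t(\zeta-1)^2=\mathcal O(1/T).\tag{10}$$

The expression in parentheses in the definition of $\hat\sigma_k$ equals $\zeta\,\partial_kN(v^t)+\phi'(v_k^t)/M$. It is $\mathcal O(Q_k)$, because $M^{1/p}\le2$ implies

$$\partial_kN(v^t)\le2\omega_k^{1-1/p}\le4\max\{\omega_k,1/M\}=\mathcal O(Q_k).$$

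This proves $\|\hat\sigma\|_1=\mathcal O(1)$.

Conditional on $\zeta$, the vector $\sum_k\hat\sigma_ks_k^t$ is an average of $T$ independent vectors of norm $\mathcal O(1/\gamma)$. Its mean is

$$\nu_t+(\zeta-1)\sum_k\partial_kN(v^t)s_k^t,$$

and the last sum has norm at most $4/\gamma$. Together with (10), this proves both bounds before compression.

Each client's vector has norm $\mathcal O(1/\gamma)$. By Assumption 2, compression adds noise with conditional mean zero and variance $\mathcal O(q_u/(nR\gamma^2))=\mathcal O(1/(T\gamma^2))$. ∎

**Lemma 10 (One stage).** *For suitable absolute constants $C_1,C_2$, the following holds. Every accepted point lies in $\mathcal W$ and satisfies $h_{\max}(\bar x)\le\theta/2$. If some $u\in\mathcal W$ has $h_{\max}(u)\le0$, the stage accepts with probability at least $1/2$.*

**Proof.** The first claim holds because $\bar x$ averages points of $\mathcal W$ and verification rounds upward. For the second, we begin with the ideal run.

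*Applying Lemma 6.* Let $\Psi=\Phi\circ V$ and $A_t(w)=\Phi(v^t)+\langle\nu_t,w-x_t\rangle$. By (4), $\nabla\Phi\ge0$, and convexity,

$$A_t(w)\le\Phi(v^t)+\langle\nabla\Phi(v^t),V(w)-v^t\rangle\le\Psi(w).\tag{11}$$

Since $\|\nabla\Phi\|_1\le6$, we may take $\delta_0=54/T$. Lemma 9 supplies $\delta_1$ and $\delta_2$. By (4) and (6),

$$\Psi(x_0)-\Psi^*\le6\theta/\gamma+2+H .$$

With $D_{\mathcal W}=2$ and $T\ge p/\gamma$, the second term in the bound of Lemma 6 is $\mathcal O(H/p)$, and the last three are $\mathcal O(1)$. Thus

$$\mathbb EX\le0.06\,\theta/\gamma+CH$$

for an absolute constant $C$ independent of $C_1$ and $C_2$. Since $X\ge0$, Markov's inequality shows that, with probability at least $3/4$,

$$X\le0.24\,\theta/\gamma+4CH .\tag{12}$$

*Accuracy.* Apply (6) with $w=u$ and $w'=\bar x$. Since $\mu(u)=0$ and $\Psi(\bar x)-\Psi(u)\le X$, we get $2\mu(\bar x)\le X+2+H$. On the event (12), inequality (4) now gives

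$$h_{\max}(\bar x)/\gamma\le0.12\,\theta/\gamma+(2C+2)H .$$

We have $\theta/\gamma=C_1p$. Also $T\le4C_1p^2\kappa$, so $H\le4p+\log_2C_1$. Fix $C_1$ large enough that $(2C+2)(4p+\log_2C_1)\le0.13\,C_1p$ for all $p\ge3$. Then $h_{\max}(\bar x)\le\theta/4$, and $\bar x$ passes verification. With $C_1$ fixed, we have $H,K=\mathcal O(p)$ and $T=\mathcal O(p^2\kappa)$.

*Total movement.* Use the first inequality of (11) at $w=x_i$, together with $v^i\le V(x_i)\le v^i+9/T$ coordinatewise. This gives

$$\Gamma_{i,t}\ge\mathcal B_\Phi(v^i,v^t)-54/T .$$

Since $\pi(t)\in I_t$ and $\lambda/(2T)=1/(200H)$, on the event (12) we have

$$\sum_{t=1}^T\mathcal B_\Phi\big(v^{\pi(t)},v^t\big)\le200HX+54=\mathcal O(p^2).$$

Lemma 7 then yields $\sum_tS_t=\mathcal O(Mp^6)$.

*The actual run.* Couple the actual and ideal runs using the same sampling and compression randomness. The ideal run does not depend on the sketch randomness. Conditional on the ideal run, Lemma 8 and a union bound show that all $T$ searches succeed at their stated cost with probability at least $3/4$. On this event the two runs agree, provided the budget is not reached.

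With probability at least $1/2$, this event and (12) both hold. Each client then uploads at most

$$
\underbrace{2M}_{\text{initial table and verification}}+\underbrace{2T(T+1)}_{\text{samples}}+\underbrace{\mathcal O\Big(K\sum_t(1+S_t)\Big)}_{\text{searches}}=\mathcal O(Mp^7+p^4\kappa^2)
$$

scalars. Choose $C_2$ larger than the constant in this bound. Then the budget is not reached, and the stage accepts. ∎

### A.2. Main Theorem for LAZYSGM

**Proof of Theorem 1.** Write $f^*=f(w^*)\in[-1,1]$. For every $\ell\in[-1,1]$ we have $h_{\max}(0)\le1$, because $g_k(0)\le g_k(w^*)+1\le1$ and $h_M(0)=-\ell$.

*Testing a level.* Start with $x_0=0$ and $\theta=1$. While $\theta>\epsilon/2$, make up to $J$ independent attempts at Algorithm 1, where $J$ is chosen below. If one accepts, replace $x_0$ by its output and halve $\theta$. If none accepts, the test fails.

A successful test returns a point with $h_{\max}\le\epsilon/2$. If $\ell\ge f^*$, Lemma 10 applies with $u=w^*$, so each halving fails with probability at most $2^{-J}$.

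*Bisection.* Test $\ell=1$ first, and report failure if this test fails. Otherwise store its output and set $[\ell_-,\ell_+]=[-1,1]$. While $\ell_+-\ell_->\epsilon/2$, test the midpoint. On success, store the output and move $\ell_+$ to the midpoint. On failure, move $\ell_-$ there. Return the last stored point $\bar w$.

There are $\mathcal O(p)$ tests, each with $\mathcal O(p)$ halvings. Choose $J=\mathcal O(\log(p/\delta))$ so that, with probability at least $1-\delta$, no test with $\ell\ge f^*$ fails. On this event $\ell_-\le f^*$ throughout, and

$$f(\bar w)\le\ell_++\epsilon/2\le f^*+\epsilon .$$

Every stored point satisfies $\max_kg_k\le\epsilon/2$, whether or not this event occurs. This proves correctness and item 5.

*Costs.* At most $\mathcal O(p^2J)$ stages are run. Each uses $\mathcal O(pT)$ rounds, at most $(T+1)R$ compressed vectors per client, and at most $(T+1)E+1$ queries per local function. Since $T=E=\mathcal O(p^2\kappa)$, items 1, 3 and 4 follow.

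The budget limits each stage to $\mathcal O(Mp^7+p^4\kappa^2)$ scalars per client. Each iteration also uses at most $\mathcal O(KM)$ scalars, by Lemma 8 and because at most $M$ distinct indices are sampled. These two bounds give item 2.

*Message lengths.* On $\mathcal W$ we have $|h_{jk}|\le B_0+2$. Every uploaded scalar is an integer, a multiple of $1/T$, or a multiple of $\theta/4$, and its magnitude is polynomial in $M$, $\kappa$ and $1+B_0$. It therefore has the length specified in Section 2. ∎

For the bound in bits stated after Theorem 3, take $R=1$. In place of compression, round each coordinate in Step 5 without bias to the grid of spacing $1/(\gamma\sqrt{dT})$. This adds variance at most $1/(T\gamma^2)$, so Lemma 9 and everything after it remain valid. In an ideal run the vectors have norm $\mathcal O(1/\gamma)$, and we may reject any stage in which this bound fails. Each vector then takes $\mathcal O(d\log(dT))$ bits.

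### A.3. Acceleration with Small Variation

**Proof of Theorem 2.** Apply Lemma 6 with $A_t$ equal to the tangent of $\Psi$ at $x_t$. Then $\delta_0=\delta_1=\delta_2=0$ and $\Gamma_{i,t}=\mathcal B_\Psi(x_i,x_t)$. By convexity and $\lambda=T/(4H)$,

$$\Psi(\bar x)-\Psi^*+\frac1{8H}\sum_{t=1}^T\sum_{i\in I_t}\mathcal B_\Psi(x_i,x_t)\le\frac\Delta4+\frac{16HLD_{\mathcal W}^2}{T^2}\le\frac\Delta2 .$$

The optimality gap and the double sum are both nonnegative. Grouping the pairs $(i,t)$ by their lag gives the two claims. ∎

### A.4. Lower Bounds

We use the set disjointness theorem [12, 17]. Two players hold $a,b\in\{0,1\}^s$ and share randomness. Deciding whether $a_i=b_i=1$ for some $i$, with error probability at most $1/3$, requires $\Omega(s)$ bits in the worst case.

In both reductions, only clients 1 and 2 have variable inputs. Given their uploads and the random bits, both players can simulate the server and all other clients. The uploads of these two clients therefore form a two-party protocol.

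**Proof of Theorem 3(a).** Take $d=1$, $D=G=1$, $w_0=0$ and $f_j(w)=-w$. For $a,b\in\{0,1\}^m$, define

$$g_{1k}(w)=w-1+\frac{na_k}2,\qquad g_{2k}(w)=w-1+\frac{nb_k}2,\qquad g_{jk}(w)=w-1\quad(j\ge3).$$

Then $w^*=1-\frac12\max_k(a_k+b_k)$. This equals $0$ if the sets intersect, and lies in $\{1/2,1\}$ otherwise. Every $\epsilon$-solution is within $\epsilon<1/4$ of $w^*$, so it decides disjointness. ∎

**Proof of Theorem 3(b).** The rules of [19] give zero weight to the constraints exactly when $\max_kg_k(w_t)\le\vartheta$. Here $\vartheta=\epsilon$ for hard switching, and $\vartheta=\epsilon-1/\beta$ for soft switching.

Write $w=(w^{(0)},\dots,w^{(T)})$, let $\mathbf e_0,\dots,\mathbf e_T$ be the coordinate vectors, and start at $w_0=0$. Fix numbers $\eta>c_1>\dots>c_T>0$. For $a,b\in\{0,1\}^{(T-1)\times m}$, let

$$
\begin{aligned}
f_1(w)=f_2(w)&=\max_{1\le i\le T}\,[c_i-w^{(i)}]_+,\\
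g_{1k}(w)&=\vartheta-\frac\eta4-\frac{w^{(0)}}2+\frac12\max_{1\le i<T}a_{ik}\,[w^{(i)}-w^{(i+1)}]_+ .
\end{aligned}
$$

Define $g_{2k}$ in the same way using $b$. All these functions are convex and 1-Lipschitz.

The point $w^*=\frac{\sqrt3}2\mathbf e_0+\eta\sum_{i=1}^T\mathbf e_i$ has norm one and attains the minimum value $f=0$. It is feasible, because $T\ge22$ implies $\vartheta\le\epsilon\le\sqrt3/4$. So Assumption 1 holds.

As long as no constraint has received positive weight, the iterates are $w_t=\eta\sum_{i=1}^t\mathbf e_i$. Indeed, for $t<T$, the function $f$ is differentiable at this point with gradient $-\mathbf e_{t+1}$. Along this path, $g_k(w_0)<\vartheta$ and

$$g_k(w_t)=\vartheta+\frac\eta4\,(a_{tk}+b_{tk}-1)\qquad(1\le t<T).$$

Hence a constraint receives positive weight in one of the rounds $0,\dots,T-1$ if and only if $a$ and $b$ intersect. Deciding this requires $\Omega(m(T-1))$ bits, and $T=4\kappa^2$. ∎
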